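# ALGORITHMS AND LOWER BOUNDS FOR THE ROLLING HORIZON JOBSHOP PROBLEM AT AND NEAR FULL LOAD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a jobshop with $m$ machines that receives orders over time. Each job has at most $D$ operations, and the product mix may change arbitrarily. The work released for a machine in any interval is at most $\rho$ times the length of the interval plus a constant $b$. We ask how far the shop must fall behind its orders.

At full load, $\rho=1$, the polynomial additive guarantees of the static problem fail. We construct instances with one job per period, each visiting every machine once for one period, in which every schedule ends $2^{\Omega(m)}$ periods after the last release. Conversely, an online algorithm keeps the unfinished work within $(mD)^{O(D)}b$ forever. At load $\rho=1-\varepsilon$, a second online algorithm keeps the unfinished work of each machine within $O(bD^4\ln(D/\varepsilon))\exp\sqrt{2\ln(8D)\ln(1/\varepsilon)}$, for any number of machines. When $\ln\ln(1/\varepsilon)\ll\ln D\ll\ln(1/\varepsilon)$, the exponent is asymptotically optimal in the worst case, including its constant, even for offline schedules.

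Keywords: Jobshop, Rolling horizon, Additive error, Adversarial queueing

## 1. Introduction

1.1. **Background.** When all the jobs of a large jobshop are available at time zero, the minimum makespan is close to the congestion $\hat C$, the largest total work of a machine. Let $P_{\max}$ be the length of the longest operation. The geometric method of Sevast'janov (1994) gives a schedule of length $\hat C+O(mD^3P_{\max})$, however many jobs there are and however much they differ.

Fluid-based methods exploit repeated jobs; see Bertsimas and Gamarnik (1999), Boudoukh et al. (2001), Bertsimas and Sethuraman (2002), Dai and Weiss (2002) and, for flexible shops, Zheng et al. (2026). Masin and Raviv (2014) obtain the bound $\hat C+DU_{\max}$, where $U_{\max}$ is the largest load that one job of each class puts on a machine. They allow initial and final inventories so that their algorithm can be used in a rolling horizon, with new orders arriving every day.

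These guarantees concern one planning period. At full load, time that a machine loses is never recovered, so the errors of successive periods may add up. If each plan loses $\Delta$ and a plan is made every $\tau$ time units, the resulting bound over a horizon $T$ is of order $\tau+\Delta T/\tau$. At best this is of order $\sqrt{\Delta T}$. At load $1-\varepsilon$, the same method carries a backlog of order $\Delta/\varepsilon$.

For unit processing times, such order streams are studied in adversarial queueing theory (Cruz (1991), Borodin et al. (2001)). Andrews et al. (2001, 2005) give policies whose bounds are polynomial in the network size and in $1/\varepsilon$. Gamarnik (2003) shows that a priority rule keeps the queues bounded even at full load, with a bound exponential in the route length. Exponential lower bounds are known for particular rules (Andrews et al. (2001)). Miller et al. (2019) prove polynomial lower bounds on buffer sizes that hold for all policies on a path. We know of no earlier superpolynomial lower bound that holds for all policies.

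1.2. **Problem definition and main results.** Each job has a release time and a route of at most $D$ operations, which may revisit machines. The jobs form a *$(\rho,b)$-stream* if, for every machine $i$ and all $s\le t$,

$$\text{the work for machine } i \text{ of the jobs released in } [s,t] \text{ is at most } \rho(t-s)+b. \tag{1}$$

Thus the orders pass the usual capacity check on every machine. The *backlog* of a machine is its unfinished work on all released jobs, including jobs that have not yet reached it. Our algorithms are deterministic, nonpreemptive and online: they know $m,D,\rho$ and $b$, and they learn a job at its release. Put

$$\Phi(D,z)=D^4\ln(Dz)\,\exp\sqrt{2\ln(8D)\ln z}.$$

Our results are as follows.

1. For $0<\varepsilon\le1/2$, the *Cascade Algorithm* keeps every backlog of a $(1-\varepsilon,b)$-stream within $O(b\,\Phi(D,1/\varepsilon))$. Given $T\ge2b$, it completes a $(1,b)$-stream released in $[0,T]$ by time $T+O(b\,\Phi(D,T/b))$. For fixed $D$, these bounds grow more slowly than every positive power of $1/\varepsilon$ or $T$. They do not depend on the number of machines or of product classes.

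2. The *Safety Stock Algorithm* keeps every backlog of a $(1,b)$-stream within $(mD)^{O(D)}b$ over an infinite horizon, for arbitrary processing times.

3. Exponential growth is unavoidable. For every $m\ge7$ there is a $(1,1)$-stream with unit processing times and $D=m$ in which every schedule ends at least $4^{\lfloor(m-1)/6\rfloor}$ time units after the last release. This holds for offline, preemptive schedules. It also rules out polynomial queue bounds, under any policy, for packet networks with prescribed paths at injection rate one.

4. Let $b=1$, and let $z$ stand for $1/\varepsilon$ or $T$. Suppose that $D,z\to\infty$ with $\ln\ln z=o(\ln D)$ and $\ln D=o(\ln z)$. In the worst case over all shops and streams, both the optimal backlog at load $1-\varepsilon$ and the optimal makespan in excess of $T$ at full load are
$$\exp\Big((1+o(1))\sqrt{2\ln D\,\ln z}\Big).$$

Section 2 introduces the dispatching rule that both algorithms use. Sections 3 and 4 present and analyze the algorithms. Section 5 proves the lower bounds, and Section 6 discusses what remains open.

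## 2. Notation and a Synchronization Rule

We use the following notation.

- $m$: the number of machines, $m\ge2$.
- $D$: the bound on the number of operations of a job, $D\ge2$.
- $(j,o)$: the operation in position $o$ of the route of job $j$.
- $p_{j,o}>0$: its processing time.
- $r_j\ge0$: the release time of job $j$.

Only finitely many jobs are released in a bounded interval. Taking $s=t$ in (1) gives $p_{j,o}\le b$. In describing and analyzing the algorithms we scale time so that $b=1$. Every operation then takes at most one time unit.

Both algorithms give operations a *level* and a *nominal time*, which is no earlier than the release of the job. An operation is *pending* from its nominal time until its completion.

**The Synchronization Rule:** A free machine that has pending operations starts one of smallest level. Within that level, it takes one with the earliest nominal time.

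The rule treats each machine separately and ignores the routes. We ensure feasibility by proving that every operation ends by the nominal time of its successor. Spacing planned times in this way is the idea of the coordination constraint of Masin and Raviv (2014). Combining it with priorities follows Zhang and Ferrari (1993).

The *nominal work* of a machine in an interval is the total length of its operations whose nominal times lie in that interval. The next estimate is a standard busy period argument (cf. Cruz (1991)).

**Proposition 2.1.** *Fix a machine, a level $\ell$ and $0<\sigma\le1$. Suppose that in every closed interval of length $x$, the nominal work of the levels below $\ell$ is at most $(1-\sigma)x+\beta_1$, and that of level $\ell$ is at most $\sigma x+\beta_2$. Then every level $\ell$ operation ends within $(1+\beta_1+\beta_2)/\sigma$ of its nominal time.*

*Proof.* Consider a level $\ell$ operation with nominal time $s$ that is pending throughout $[s,c)$. Call an operation *urgent* if its level is below $\ell$, or if it has level $\ell$ and nominal time at most $s$. Let $t_0\le s$ be the smallest time such that some urgent operation is pending at every moment of $[t_0,c)$.

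By minimality, urgent operations with nominal times before $t_0$ are complete at $t_0$. During $[t_0,c)$ the machine is busy and starts only urgent operations. It spends at most one time unit on an operation started earlier. Hence

$$c-t_0\le1+(1-\sigma)(c-t_0)+\beta_1+\sigma(s-t_0)+\beta_2,$$

which gives $\sigma(c-s)\le1+\beta_1+\beta_2$. ■

## 3. The Cascade Algorithm

The algorithm collects jobs into batches. Most batches are run at level 1, one after another, with short gaps in which the shop is emptied and refilled. The idle time caused by these gaps is used to run a small fraction of the batches, much more slowly, at level 2. The gaps of level 2 are used by level 3, and so on. The capacity lost in a gap grows by a factor $O(D)$ from one level to the next, while the share of traffic that reaches a level falls much faster.

Consider a $(1-\varepsilon,1)$-stream with $0<\varepsilon\le1/2$. Let $G=8D$, and let $k$ be the least positive integer with $G^{k(k+1)/2}\ge1/\varepsilon$. Define

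$$H=\lceil2(k+3)\log_2G\rceil,\qquad E=4D^2H+2,\qquad d=32D^2H,\qquad \tau=DdG^k.$$

Since $\tau=HG^{k+3}/16$, and both $H$ and $G^{k+3}$ are at most $2^{H/2}$, we have $\tau+1\le2^H$. For $\ell=1,\dots,k$ put

$$N_\ell=G^{k-\ell+1},\qquad Q_\ell=N_1\cdots N_\ell,\qquad d_\ell=dG^{\ell-1},\qquad F_\ell=Q_{\ell-1}\tau\frac{N_\ell}{N_\ell-1},$$

where $Q_0=1$. These numbers satisfy

$$Q_k\ge\frac1\varepsilon,\qquad \frac{\tau}{N_\ell}=Dd_\ell,\qquad \frac{\tau}{F_\ell}=\frac1{Q_{\ell-1}}-\frac1{Q_\ell}. \tag{2}$$

We first spread one batch evenly. As in the geometric method of Sevast'janov (1994), we balance the work separately for every machine and every position in the route.

**Proposition 3.1.** *Consider a finite set of jobs with at most $\tau+1$ work on each machine. Numbers $\theta_j\in[0,1)$ with the following property can be found in polynomial time. For every machine and all intervals $I_1,\dots,I_D$ of a common length $y$, the operations $(j,o)$ on that machine with $\theta_j\in I_o$ have total length at most $\tau\min(1,y)+E$.*

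*Proof.* Represent a job by the vector of its processing times, indexed by pairs (machine, position). Its $\ell_1$ norm is at most $D$. By the theorem of Beck and Fiala (1981), any finite set of such vectors can be split in polynomial time into two parts whose sums differ by at most $2D$ in every coordinate.

Split the jobs recursively to depth $H$, ignoring empty parts. Give the jobs of leaf $u=0,\dots,2^H-1$ the number $\theta_j=u2^{-H}$. Let $w$ be the sum of all the vectors. In every coordinate, the sum of a child is within $D$ of half the sum of its parent. Therefore the sum of a node at depth $h$ is within $D(1+\frac12+\cdots)=2D$ of $2^{-h}w$.

An interval of length $y$ selects at most $y2^H+1$ consecutive leaves. These form a disjoint union of at most $2H$ nodes, so their sum in coordinate $(i,o)$ is at most $(y+2^{-H})w_{i,o}+4DH$. For $y\le1$, summing over $o$ gives at most

$$(y+2^{-H})(\tau+1)+4D^2H\le y\tau+E.$$

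For $y>1$, the bound $\tau+1$ suffices. ■

Let $\nu_N(h)=h+\lfloor(h-1)/(N-1)\rfloor$ be the $h$th positive integer not divisible by $N$. Then

$$\nu_N(h)-1\le\frac{(h-1)N}{N-1},\qquad \nu_N(h)\le\frac{hN}{N-1}\le\nu_N(h)+1. \tag{3}$$

*Batches.* Put $\tau'=\tau Q_k/(Q_k-1)$. The jobs released in $[(h-1)\tau',h\tau')$ form the batch numbered $n=\nu_{Q_k}(h)$. Multiples of $Q_k$ are thus not used as numbers. Put $t_n=(n+1)\tau$. By (3), batch $n$ is released within $[t_n-2\tau,t_n)$.

A *run* is a set of batches whose numbers are consecutive integers. Since $(1-\varepsilon)\tau'\le\tau$, condition (1) implies that

$$\text{a run of } u \text{ batches has at most } u\tau+1 \text{ work on each machine.} \tag{4}$$

*Levels and frames.* Batch $n$ has level $\ell$ if $Q_{\ell-1}$ divides $n$ and $Q_\ell$ does not. The $h$th batch of level $\ell$ has number $n=Q_{\ell-1}\nu_{N_\ell}(h)$. Its *frame* is $[f_n,f_n+F_\ell)$, where $f_n=\tau+hF_\ell$. The frames of one level are disjoint, and (3) gives

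$$t_n\le f_n<t_n+F_\ell. \tag{5}$$

**The Cascade Algorithm:** At time $t_n$, apply Proposition 3.1 to batch $n$. If the batch has level $\ell$, give each of its operations $(j,o)$ level $\ell$ and nominal time

$$f_n+Q_{\ell-1}\big(\tau\theta_j+(o-1)d_\ell\big). \tag{6}$$

Run the Synchronization Rule on every machine.

By (2) we have

$$Q_{\ell-1}(\tau+Dd_\ell)\le F_\ell, \tag{7}$$

so the nominal times of a batch lie in its frame. By Proposition 3.1, the nominal work of one level $\ell$ batch, on any machine and in any interval of length $x$, is at most

$$\min(\tau,\;x/Q_{\ell-1})+E. \tag{8}$$

The next proposition shows that the first levels leave enough capacity for the later ones. It relies on the additive term in (4) being paid only once per run.

**Proposition 3.2.** *Fix a machine and a level $\ell$, and put $\sigma=(1-1/\tau)/Q_{\ell-1}$. In every closed interval of length $x$:*

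(A) *the nominal work of level $\ell$ is at most $\sigma x+2E+2$;*

(B) *the nominal work of the levels below $\ell$ is at most $(1-\sigma)x+3\ell-1+2\sum_{\lambda<\ell}(Dd_\lambda+E)$.*

*Proof.* Let $J=[s,t]$ be the interval and write $Q=Q_{\ell-1}$. At each level, at most two frames meet $J$ without being contained in it. Call these frames *partial*.

For (A), a batch whose frame is contained in $J$ contributes at most $\tau+1$. Since $2N_\ell\le\tau$, this is at most $(\tau-1)N_\ell/(N_\ell-1)=\sigma F_\ell$. By (8), a partial frame that meets $J$ in length $x'$ contributes at most

$$\min(\tau,x'/Q)+E\le\sigma x'+1+E.$$

Summing over the frames proves (A).

For (B), we may assume $\ell\ge2$. Among the batches of level below $\ell$, let $\mathcal B$ be those whose frames are contained in $J$, and let $\mathcal A$ be those with $t_n\in J$. The numbers of the batches in $\mathcal A$ form an interval of integers, of span at most $x/\tau$, with the multiples of $Q$ removed. Hence $\mathcal A$ is a union of at most $x/(Q\tau)+2$ disjoint runs.

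Now fix a level $\lambda<\ell$ and use (5). A level $\lambda$ batch in $\mathcal B\setminus\mathcal A$ has $f_n\in[s,s+F_\lambda)$, so there is at most one. A level $\lambda$ batch in $\mathcal A\setminus\mathcal B$ has $f_n\in(t-F_\lambda,t+F_\lambda)$, so there are at most two. Adding or deleting a batch increases the number of runs by at most one. By (4), the work of $\mathcal B$ is therefore at most

$$\tau|\mathcal B|+\frac{x}{Q\tau}+3\ell-1. \tag{9}$$

By (8) and (2), a partial frame of level $\lambda$ that meets $J$ in length $x'$ contributes at most

$$\Big(1-\frac1{N_\lambda}\Big)\frac{x'}{Q_{\lambda-1}}+\frac{\tau}{N_\lambda}+E=\frac{\tau x'}{F_\lambda}+Dd_\lambda+E.$$

The terms $\tau x'/F_\lambda$ and the term $\tau|\mathcal B|$ in (9) add up to at most $\sum_{\lambda<\ell}\tau x/F_\lambda$, which equals $(1-1/Q)x$ by (2). Since $1-1/Q+1/(Q\tau)=1-\sigma$, claim (B) follows. ■

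**Theorem 3.3.** *Let $0<\varepsilon\le1/2$. On every $(1-\varepsilon,b)$-stream, the Cascade Algorithm produces a feasible schedule in which the backlog of every machine is at all times $O(b\,\Phi(D,1/\varepsilon))$.*

*Proof.* Apply Proposition 2.1 with the bounds of Proposition 3.2. Using $\ell\le G^{\ell-1}$ and $2E+5\le d/2$, we get

$$1+\beta_1+\beta_2\le2D\sum_{\lambda<\ell}d_\lambda+\ell(2E+5)\le\frac{2D}{G-1}\,d_\ell+\frac{d_\ell}{2}\le\frac{11}{14}\,d_\ell\le\Big(1-\frac1\tau\Big)d_\ell.$$

So a level $\ell$ operation ends within $Q_{\ell-1}d_\ell$ of its nominal time. By (6), this is no later than the nominal time of its successor, and the schedule is feasible. By (7), every batch is complete at the end of its frame.

Fix a time $t$. An unfinished level $\ell$ batch with $t_n\le t$ has $f_n\in(t-F_\ell,t+F_\ell)$, so each level has at most two such batches. At most two batches with $t_n>t$ contain released jobs. The unfinished released jobs thus belong to at most $2k+2$ batches, and every backlog is at most $(2k+2)(\tau+1)$.

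The minimality of $k$ gives $G^{k(k-1)/2}\le1/\varepsilon$, and hence $(k-1)^2\ln G\le2\ln(1/\varepsilon)$. It follows that

$$G^{k-1}\le\exp\sqrt{2\ln G\,\ln(1/\varepsilon)}\qquad\text{and}\qquad kH=O(\ln(D/\varepsilon)).$$

Therefore $k\tau=256D^4kHG^{k-1}=O(\Phi(D,1/\varepsilon))$. ■

**Theorem 3.4.** *Given $T\ge2b$, an online algorithm completes every $(1,b)$-stream released in $[0,T]$ by time $T+O(b\,\Phi(D,T/b))$.*

*Proof.* With $b=1$, put $\varepsilon=1/T$ and postpone each release $r_j$ to $r_j/(1-\varepsilon)\le T+2$. This gives a $(1-\varepsilon,1)$-stream. Run the Cascade Algorithm on it until time $T+2$, and let the operations in progress end. At time $T+3$, the remaining operations belong to at most $2k+2$ batches.

Process these batches one at a time. For a batch begun at time $f$, give its remaining operations a common level and the nominal times $f+\tau\theta_j+(o-1)d$. By Propositions 3.1 and 2.1, each ends within $1+E\le d$ of its nominal time. So the batch is completed feasibly within $\tau+Dd\le2\tau$ time units. The makespan is at most $T+3+(4k+4)\tau$. ■

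## 4. The Safety Stock Algorithm

We now remove the dependence on the horizon at full load. Suppose first that there are fixed product classes, unit processing times and $b=1$. By (1), no job visits a machine twice, and jobs that share a machine are released at least one time unit apart. So operation $o$ of the $n$th job of a class can start at the release of job $n+o-1$ of that class. The backlog is then at most $(D-1)U_{\max}+1$, of the same order as the static error of Masin and Raviv (2014). This is the safety stock idea of Boudoukh et al. (2001) and Dai and Weiss (2002).

With arbitrary processing times, no two jobs need be alike. We therefore group jobs coarsely and hold a nearly constant amount of *work* in each buffer.

Let $S$ be a positive integer, fixed below. The *size* of job $j$ is $\pi_j=\max_op_{j,o}$. Each operation gets a *scale* and a *weight* $w_{j,o}$:

- If $2^{-e-1}\pi_j<p_{j,o}\le2^{-e}\pi_j$ with $e\in\{0,\dots,S-1\}$, the scale is $e$ and $w_{j,o}=2^ep_{j,o}$.
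- If $p_{j,o}\le2^{-S}\pi_j$, the scale is $S$ and $w_{j,o}=\pi_j$.

In both cases

$$\pi_j/2<w_{j,o}\le\pi_j\le1. \tag{10}$$

The *type* of a job is its sequence of pairs (machine, scale). A *buffer* is a pair (type, position). There are at most $K=D^2(m(S+1))^D$ buffers. Put

$$\beta=K+2,\qquad A_o=4^oD\beta\quad(o=1,\dots,D).$$

Choose the least $S$ with $2^S\ge A_D+1$. Since $\log_2(A_D+1)=O(D\log(m(S+1)))$, we have $S=O(D\log(mD))$. Hence $K$ and $A_D$ are $(mD)^{O(D)}$.

**The Safety Stock Algorithm:** Number the jobs of each type in order of release. Hold operation $(j,o)$ until the released jobs that follow $j$ in its type have total weight at least $A_o$ in position $o$. The moment at which this happens is its nominal time. Run the Synchronization Rule with a single level.

**Theorem 4.1.** *On every $(1,b)$-stream, the Safety Stock Algorithm respects all routes and keeps the backlog of every machine within $(mD)^{O(D)}b$ at all times.*

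*Proof.* Consider a buffer in position $o$. Its held operations are its most recent ones. Apart from the oldest, they weigh less than $A_o$ in total, so the held weight is always below $A_o+1$. Once some operation has ceased to be held, the held weight is always at least $A_o$. Before that it does not decrease. Thus the held weight falls by at most one over any interval.

If the scale of the buffer is $e<S$, its held work is $2^{-e}$ times its held weight, so it also falls by at most one. If the scale is $S$, its held work never exceeds $2^{-S}(A_o+1)\le1$.

The nominal work in an interval is the released work plus the decrease in held work. On each machine it is therefore at most $x+1+K$ in an interval of length $x$. By Proposition 2.1 with $\sigma=1$, every operation ends within $\beta$ of its nominal time.

Next we check the routes, numbering jobs within one type. Suppose that the release of job $n'$ gives $(j,o+1)$ its nominal time. By (10), the jobs $j+1,\dots,n'$ have total size at least $A_{o+1}=4A_o$. Their weight in position $o$ then exceeds $A_o$, so $(j,o)$ received its nominal time at the release of some job $n\le n'$.

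The jobs $j+1,\dots,n$ weigh less than $A_o+1$ in position $o$, so their total size is less than $2A_o+2$. Consequently the jobs $n+1,\dots,n'$ have total size more than $2A_o-2\ge D(\beta+1)$. They share a route, which uses at most $D$ machines. By (1), their total work is at most $D(r_{n'}-r_n+1)$. Hence $r_{n'}-r_n\ge\beta$, and $(j,o)$ ends by the nominal time of $(j,o+1)$.

Finally, a machine has at most $K(A_D+1)$ held work and at most $\beta$ unfinished pending work. ■

If the releases end at a known time $T$, the remaining operations can be performed one at a time. This gives a makespan of $T+(mD)^{O(D)}b$, with an error independent of the horizon and of the number of jobs.

## 5. Lower Bounds

All the results of this section allow preemption and full knowledge of the future.

The construction rests on one observation. When the machines of a flow line never idle, the inventory between two consecutive machines is constant. Suppose that jobs make a detour that must hold some inventory, and that the detour moves from one gap of the line to another. Then every gap must hold that much inventory. The whole line can in turn serve as the detour of another line.

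Old jobs left in the shop could obstruct this argument, so we count only recent ones. Nested phases and a distinction between old and recent packets also appear in Miller et al. (2019).

Fix integers $g\ge2$ and $k,a\ge1$, and put $B=ag^k$. We start from a *core route* $R_0$ and a list of jobs called a *0-block*. Both are specified later. The work of a 0-block on each core machine will equal its number of jobs.

*Routes.* For $\ell=1,\dots,k$, add a line of $g+2$ machines $M_{\ell,0},\dots,M_{\ell,g+1}$, on which all operations take unit time. For $c_1,\dots,c_k\in\{1,\dots,g+1\}$ define

$$R_\ell=\big(M_{\ell,0},\dots,M_{\ell,c_\ell-1},\ R_{\ell-1},\ M_{\ell,c_\ell},\dots,M_{\ell,g+1}\big).$$

Each job follows $R_k$ for its own choice of $c_1,\dots,c_k$. A job is *inside* $R_\ell$ if it has received some processing on this part of its route and has not completed that part.

*Releases.* An *$\ell$-block* consists of $g^{k-\ell+1}$ consecutive *sweeps*. A sweep consists of $g+1$ consecutive $(\ell-1)$-blocks, whose jobs have $c_\ell=1,2,\dots,g+1$, in this order. The instance is one $k$-block, so it contains $(g+1)^kg^{k(k+1)/2}$ 0-blocks. Its jobs are released at times $0,1,\dots,T-1$.

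A block released at times $s,\dots,t-1$ has the *window* $[s,t]$. It brings exactly $t-s$ work to every machine.

**Proposition 5.1.** *No schedule has both of the following properties.*

(A) *At the end of the window of every block, the jobs of that block have less than $B$ unfinished work on each machine.*

(B) *At some moment in the window of every 0-block, at least $a$ jobs of that block are inside $R_0$.*

*Proof.* Assume (A) and (B). We prove by induction that at some moment in the window of every $\ell$-block, at least $ag^\ell$ jobs of that block are inside $R_\ell$. For $\ell=0$ this is (B).

Fix an $\ell$-block, $\ell\ge1$, with window $[s,t]$. For $x\in[s,t]$, let $L_c(x)$ be the time in $[s,x]$ during which $M_{\ell,c}$ is not processing a job of this block. Each $L_c$ is nondecreasing, and $L_c(s)=0$. The value $L_c(t)$ is the unfinished work of the block on $M_{\ell,c}$, so by (A),

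$$0\le L_c(x)<B. \tag{11}$$

For $c<c'$, the difference $L_{c'}(x)-L_c(x)$ is a sum over the jobs of the block. Each job contributes its processing so far on $M_{\ell,c}$ minus its processing so far on $M_{\ell,c'}$. Every job visits these two machines in this order, so each contribution lies in $[0,1]$.

By (11), there is a sweep during which $L_0$ grows by less than $B/g^{k-\ell+1}=ag^{\ell-1}$. Apply the induction hypothesis to its $(\ell-1)$-blocks, obtaining moments $x_1\le\dots\le x_{g+1}$. At $x_c$, at least $ag^{\ell-1}$ jobs of the block have completed $M_{\ell,c-1}$ and have not started $M_{\ell,c}$. Therefore

$$L_c(x_c)\ge L_{c-1}(x_c)+ag^{\ell-1}\qquad(c=1,\dots,g+1).$$

Since $L_{c-1}(x_c)\ge L_{c-1}(x_{c-1})$ for $c\ge2$, these inequalities combine to give

$$L_{g+1}(x_{g+1})\ge L_0(x_1)+(g+1)ag^{\ell-1}\ge L_0(x_{g+1})+ag^\ell. \tag{12}$$

Only jobs inside $R_\ell$ contribute to $L_{g+1}-L_0$, each at most one. So at least $ag^\ell$ jobs of the block are inside $R_\ell$ at $x_{g+1}$, which completes the induction.

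For $\ell=k$, inequality (12) gives $L_{g+1}(x_{g+1})\ge B$, contradicting (11). ■

**Theorem 5.2.** *For all integers $g\ge2$ and $k\ge1$, there is an instance with $m=k(g+2)+1$ machines and $T\le(g+1)^{k(k+5)/2}$ jobs with the following properties. The jobs are released at times $0,\dots,T-1$, and each visits every machine once for one time unit. In every schedule, some machine has backlog at least $g^k$ at time $T$. In particular,*

$$C_{\max}\ge T+g^k.$$

*Proof.* Take $a=1$. Let $R_0$ be one unit operation on a single core machine, and let a 0-block have $B=g^k$ jobs. Then $T=g^k(g+1)^kg^{k(k+1)/2}$, which satisfies the stated bound.

Suppose that every machine is idle for less than $B$ time units in $[0,T]$. For an integer $t\le T$, the jobs released before $t$ bring exactly $t$ work to a machine. Their unfinished work at time $t$ therefore equals the idle time of that machine in $[0,t]$. This gives (A).

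By (A), the core machine does some work on each 0-block during its window. At some moment of the window, a job of that block is then partly processed on the core machine. This gives (B), contradicting Proposition 5.1.

So some machine is idle for at least $B$ time units in $[0,T]$, and its backlog at $T$ is at least $B$. ■

These instances are $(1,1)$-streams. Their fluid relaxation has makespan $T$, since it may process each job on all machines at once. The theorem has three direct consequences.

*The number of machines.* Take $g=4$, and append any surplus machines to the end of all routes. For every $m\ge7$, the additive error is at least $4^{\lfloor(m-1)/6\rfloor}$. With Theorem 4.1, the worst-case error at full load for $D=m$ lies between $2^{\Omega(m)}b$ and $2^{O(m\log m)}b$. If the same jobs were all available at time zero, Sevast'janov's method would complete them by $T+O(m^4)$.

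*The number of classes.* The instance has $U_{\max}=(g+1)^k$. For $g=k$, the error is at least $U_{\max}/3$, while $D=O(\log^2U_{\max})$. So the factor $U_{\max}$ of the fluid-based bounds, which the geometric method avoids in the static problem, can be necessary once jobs arrive over time.

*Packet networks.* Represent the machines by disjoint arcs. Add a connecting arc between two of them whenever they are consecutive in some route. The routes become simple paths in a network with $2m$ nodes, and one packet is injected per step. Every packet schedule induces a jobshop schedule, so every policy leaves $2^{\Omega(m)}$ packets undelivered at time $T$.

We now compare Theorem 5.2 with the Cascade Algorithm. Allow any number of machines and routes of at most $D$ operations. Let $W(D,\varepsilon)$ be the supremum, over $(1-\varepsilon,1)$-streams, of the best achievable bound on all backlogs. Let $\Gamma(D,T)$ be the supremum, over $(1,1)$-streams released in $[0,T]$, of the optimal makespan minus $T$.

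**Theorem 5.3.** *Let $D,z\to\infty$ with $\ln\ln z=o(\ln D)$ and $\ln D=o(\ln z)$. Then $W(D,1/z)$ and $\Gamma(D,z)$ are both*

$$\exp\Big((1+o(1))\sqrt{2\ln D\,\ln z}\Big).$$

*This holds whether schedules are online or offline, and whether or not preemption is allowed.*

*Proof.* In this range $\ln\Phi(D,z)\sim\sqrt{2\ln D\ln z}$, so Theorems 3.3 and 3.4 give the upper bounds.

For the lower bounds, apply Theorem 5.2 with

$$k=\Big\lfloor\sqrt{2\ln z/\ln D}\Big\rfloor-3,\qquad g=\lfloor(D-1)/k\rfloor-2.$$

The assumptions give $k\sim\sqrt{2\ln z/\ln D}\to\infty$ and $\ln g\sim\ln D$. Hence $\ln(g^k)\sim\sqrt{2\ln D\ln z}$. The routes have at most $D$ operations, and the number of jobs is at most $D^{(k+3)^2/2}\le z$.

Shifting the releases so that the last is at time $z$ shows that $\Gamma(D,z)\ge g^k$. For $x\le z$ we have $x+1\le(1-1/z)x+2$, so the instance is also a $(1-1/z,2)$-stream. Halving all times gives $W(D,1/z)\ge g^k/2$. ■

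Our upper bounds multiply the tolerance $b$, which may be far larger than any operation. The next result shows that the amplification of $b$ persists when operations are short.

**Proposition 5.4.** *Let $g\ge2$ and $k,a\ge1$ be integers with $g^k\ge6$. There is a $(1,10a)$-stream with $m=D=k(g+2)+2$ and processing times in $[1/2,3/2]$, in which every schedule reaches a backlog of at least $ag^k$.*

*Proof.* Let $R_0=(M,M')$ and $\gamma=3/g^k$, so that $\gamma B=3a$. A 0-block consists of $g^k$ cycles. A cycle has $3B$ jobs with core times $(1+\gamma,1-\gamma)$, followed by $3B$ jobs with core times $(1-\gamma,1+\gamma)$. Condition (1) holds with $b=1+3\gamma B\le10a$.

Suppose that all backlogs stay below $B$. Then (A) holds. Also, at any moment fewer than $B$ released jobs have yet to complete $R_0$, since each still needs one time unit on the last machine. By Proposition 5.1, some 0-block has fewer than $a$ jobs inside $R_0$ throughout its window.

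Let $Y(x)$ be the work done on this block by $M$ up to time $x$, minus that done by $M'$. A job that has completed $R_0$ contributes $\pm2\gamma$, according to its kind. A job inside $R_0$ contributes at most 2 in absolute value. Hence $Y<2\gamma B+2a$ at the start of a cycle, and $Y>4\gamma B-2a$ at its middle.

So $Y$ grows by more than $2a$ in the first half of every cycle. During that half, $M'$ must spend more than $2a$ time units not processing the block. At the end of the window, the block has more than $2ag^k>B$ unfinished work on $M'$, contradicting (A). ■

Finally, the Cascade Algorithm makes some jobs wait a long time. By (5) and $F_\ell\le Q_k\tau\le G^k\tau/\varepsilon$, a job stays in the shop for at most $4G^k\tau/\varepsilon$ time units, with the parameters of Section 3. For fixed $D$ this is $\varepsilon^{-1-o(1)}$. The Safety Stock Algorithm may hold a job forever. Long waits of this kind cannot be avoided.

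**Proposition 5.5.** *Let $\varepsilon\ge0$, and let $F$ be a positive integer with $\varepsilon(2F+2)<1$. There is a $(1-\varepsilon,1)$-stream with $m=D=2$ in which every schedule keeps some job in the shop for more than $F$ time units.*

*Proof.* Release one job every $1/(1-\varepsilon)$ time units, each with two unit operations. Alternate between the routes $(1,2)$ and $(2,1)$ in groups of $2F+1$ jobs. Suppose that every job leaves within $F$ of its release.

When the middle job of a group completes its first operation, only jobs of that group are in the shop. At that moment, the total idle time of its second machine exceeds that of its first by at least one. The machines exchange roles from one group to the next. So some machine has idle time at least $u$ by time $u(2F+1)/(1-\varepsilon)$, for every $u\ge1$.

On the other hand, at least $(1-\varepsilon)(t-F)$ jobs are complete at time $t$, so each idle time is at most $\varepsilon t+F$. Since $\varepsilon(2F+1)/(1-\varepsilon)<1$, the two bounds conflict for large $u$. ■

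## 6. Conclusions

A plan that overloads no machine can still force a jobshop far behind its orders. Changes in the product mix alone can cause a backlog exponential in the number of machines, even with perfect information and perfectly regular arrivals. This backlog can be made to build up slowly, however. Running a few batches in the idle time of the others reduces the error over a horizon $T$ from order $\sqrt T$ to $T^{o(1)}$, for fixed $D$ and $b$ and any number of machines. In the range of Theorem 5.3, the algorithm and the lower bound agree in the leading constant of the exponent.

Three questions remain open. For $D=m$ at full load, there is a gap between $2^{\Omega(m)}$ and $2^{O(m\log m)}$. For fixed $D$ and arbitrarily many machines, we do not know whether the backlog can be bounded independently of both $m$ and $\varepsilon$. Finally, our algorithms require condition (1). It would be useful to extend them to plans that overload a machine for a long time and compensate by building intermediate inventories.
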